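# Bin Packing with Fragmentable Items: a Constant-Factor Approximation of the Saving When the Capacity Is Polynomial in the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Items that may be cut have to be placed in $M$ given bins. At most $M-1$ cuts are ever needed, and a packing with $M-B$ cuts has *saving* $B$. For bins of common capacity $C$, we approximate the optimal saving $B^*\ge2$ within a factor $O((1+\log C/\log B^*)^{11})$ in randomized pseudo-polynomial time. The factor is a constant whenever $C$ is polynomial in $B^*$, however many items a bin holds. The same holds for unequal bins, with the total capacity in place of $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor must grow at least as a power of $\log C/\log B^*$. The algorithm rounds fractional packings of zero-sum subsets in an arbitrary finite abelian group.

## 1 Introduction

LeCun, Mautor, Quessette and Weisser [1] studied how to place $N$ items in $M$ given bins with as few fragments as possible. Their applications were settling debts among friends and assigning traffic to wavelengths. They observed that minimizing the number of fragments amounts to maximizing the number of *blocks*, which are sets of items that exactly fill some of the bins. They gave a $\frac65$-approximation for identical bins, and asked for better guarantees and for a treatment of unequal bins.

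When the total size equals the total capacity, the ratio $\frac65+\varepsilon$ is now known for unequal bins [2, 3], and the problem is APX-hard [3]. Approximation schemes exist if additional resources are allowed [4]. Exact methods use dynamic programming [5] or column generation [6]. The complexity of maximizing the number of blocks is studied in [7] under the name Maximum Zero-Sum Partition.

Every packing has at least $N$ fragments, and filling the bins one after the other gives at most $N+M-1$. An algorithm therefore controls only the saving, and a ratio on the number of fragments says little about it. The algorithms of [1, 3] search for blocks with a bounded number of items, and they can miss the saving entirely. For example, take $M^2$ items of size $M$, $M$ items of size 1 and capacity $M^2+1$. No cut is necessary, but every block has more than $M$ items, and sequential filling makes $M-1$ cuts if the unit items come last.

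In this paper we show that a constant fraction of the optimal saving can be found in randomized polynomial time whenever the capacity is polynomial in that saving. In particular, suppose that $C\le M^c$ and that a packing without cuts exists. We then find a packing with at most $(1-\gamma)M$ cuts, where $\gamma=\Omega(c^{-11})$ depends on neither $N$ nor $M$. Unused space is allowed. So are unequal bins, with the total capacity in place of $C$. We know of no earlier constant-factor guarantee for the saving that allows blocks of unbounded size. We do not improve the multiplicative ratio for the total number of fragments.

The algorithm starts from a linear program, which yields many blocks with each item in $O(\log C)$ of them. We divide each block at random into $q$ parts and keep one part, which divides the overlap by $q$. The difficulty is to reassemble the kept parts into new blocks, using only $O(q)$ parts for each. Two facts make this possible. First, the sum of a part carries little information, so the sums are almost independent even when any two blocks intersect. Second, a Ramsey-type argument finds a bounded number of blocks whose $q$ partial sums all have many other representations. Two rounds with $q\approx\sqrt{\log C}$ remove all overlaps.

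Section 2 presents the model, the lower bound and the properties of sums that we need. Section 3 gives the algorithms, and Section 4 lists open questions.

## 2 Bin Packing with Fragmentable Items

### 2.1 Presentation and model

The items have positive integer sizes $s_1,\dots,s_N$. The bins have positive integer capacities $c_1,\dots,c_M$, with $\sum s_i\le\sum c_j$. A packing with $F$ fragments makes $F-N$ cuts, and its **saving** is $B=N+M-F$. The largest saving is $B^*$, so $1\le B^*\le M$. We put $Q=C$ if all bins have the same capacity $C\ge2$, and $Q=1+\sum c_j$ otherwise.

Let $a_1,\dots,a_\ell$ be a sequence in a finite abelian group $G$ with $|G|\ge2$, given as a product of cyclic groups.

**Definition 1.** A **block** is a nonempty multiset of indices whose terms sum to 0. A block without repeated index is a **zero-sum subset**. A family of blocks has **congestion** at most $\Delta$ if each index occurs at most $\Delta$ times in the whole family.

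A family of congestion 1 thus consists of disjoint zero-sum subsets.

We turn an instance into a sequence in $\mathbb Z_Q$. As in [1], we first add unit items until the total size equals the total capacity. If $Q=C$, the terms are the item sizes. Otherwise they are the item sizes and the negated capacities. The next property is essentially Property 11 of [1].

**Property 1.** *A packing of saving $B$ yields $B$ disjoint zero-sum subsets. Conversely, $B\ge1$ disjoint zero-sum subsets yield a packing of saving at least $B$. Both conversions take time polynomial in $N$, $M$ and $Q$.*

*Proof.* Join each item to the bins that hold its fragments. This graph has $N+M$ vertices and at most $F$ edges, so it has at least $B$ components, and each contains a bin. Completing the bins with the unit items turns each component into a zero-sum subset.

Conversely, add the unused terms, which sum to 0, to one of the $B$ subsets. Each subset now exactly fills its own bins. Filling $l$ bins sequentially takes at most $l-1$ cuts, so $M-B$ cuts suffice in all. We then remove the added items. □

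Consider the linear program with one variable for each zero-sum subset $S$:

$$K=\max\Big\{\sum_S y_S\ :\ \sum_{S\ni i}y_S\le1\ \text{ for all } i,\quad y\ge0\Big\}.$$

For the sequence of an instance, Property 1 gives $K\ge B^*$.

We call an algorithm *efficient* if it is randomized and its expected time is polynomial in $\ell$ and $|G|$. When a step succeeds with constant probability and its success can be checked, we repeat it until it succeeds.

**Property 2.** *Let $q=\lceil\sqrt{\log_2(4|G|)}\,\rceil$. One can efficiently compute $K$ and a family of at least $Kq^2/12$ blocks with congestion at most $q^2$.*

*Proof.* Separation for the dual program asks for a zero-sum subset of minimum weight, which dynamic programming over $G$ provides. The ellipsoid method [8] therefore gives an optimal $y$ of polynomial support. Among any $|G|$ terms, two equal prefix sums give a zero-sum subset. So we may assume that the sets in the support have at most $|G|$ elements.

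Put $\Delta=q^2$ and draw $\lceil K\Delta/6\rceil$ sets independently with probabilities $y_S/K$. Fix a drawn set and one of its indices. The number of other draws containing this index is binomial with mean at most $\Delta/6$. It reaches $\Delta$ with probability at most $(e/6)^\Delta\le1/(4|G|)$.

Delete every drawn set that contains an index drawn more than $\Delta$ times. Each set is deleted with probability at most $\frac14$, so half of the sets remain with probability at least $\frac12$. □

### 2.2 Complexity

We first show that the approximation factor must depend on $\log C/\log B^*$. We use a theorem of Chan [9]: for large constant $D$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm approximates the maximum independent set in graphs of degree at most $D$ within a factor $a_0D/\ln^4D$. Here $a_0>0$ is absolute. Numbers with distinct short sums are used in a similar way in [3].

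**Theorem 1.** *There is an absolute constant $a>0$ such that the following holds for every large constant $c$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm approximates the saving within $a\sqrt c/\ln^4c$ on instances with identical bins and $C\le(B^*)^c$.*

*Proof.* Let $D=\lfloor\sqrt{c/5}\rfloor$ and $h=D(D+1)$. Take a graph with $M$ vertices, edges $1,\dots,E$, degrees at most $D$ and independence number $\alpha$. We may assume that $E\ge1$ and that $M$ is large compared with $D$. Choose a prime $p$ with $\max(E,h)<p\le DM$. Put $\Gamma=hp$ and

$$w_e=\Gamma^h+\sum_{t=1}^h(e^t\bmod p)\,\Gamma^{t-1}.$$

Suppose that a multiset of edges has the same weight as a multiset of at most $h$ edges. Then it also has at most $h$ edges, and no carries occur in either sum. The two multisets thus have the same size and the same first $h$ power sums modulo $p$. By Newton's identities they are equal.

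Let $W=\sum w_e$ and take $M$ bins of capacity $C=2W+1$. There is an item of size $w_e$ for each edge, an item of size $C-\sum_{e\ni v}w_e$ for each vertex $v$, and one extra item of size $W$. The total size is $MC$.

A vertex together with its edges is a zero-sum subset, so $B^*\ge\alpha\ge M/(D+1)\ge\sqrt M$. Hence $C\le M^{2h+2}\le(B^*)^{4h+4}\le(B^*)^c$.

Now take $B$ disjoint zero-sum subsets. Discard the one containing the extra item and those with more than $D+1$ vertices. In a remaining subset, the weight of its edges equals the total weight of the edges at its vertices, counted with multiplicity, since these two numbers are congruent modulo $C$ and lie in $[0,2W]$. So the subset has a vertex and contains all edges at its vertices.

Choosing one vertex from each remaining subset gives an independent set of size at least $B-1-M/(D+1)$. The greedy algorithm gives one of size at least $M/(D+1)\ge1$. The larger of the two has size at least $B/3$. A $\rho$-approximation of the saving therefore gives a $3\rho$-approximation of $\alpha$. □

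### 2.3 Some properties of sums

Let $H$ be a finite abelian group, and consider a table $(x_{j,r})$ of elements of $H$ with rows $j\in[n]$ and columns $r\in\mathbb Z_q$. Later, a row will list the sums of the $q$ parts of a block. We write $x_r(J)=\sum_{j\in J}x_{j,r}$.

Throughout this subsection $b\ge1$ and $q\ge2$ are integers, and

$$|H|\le n^b,\qquad \ln n\ge\lambda\,b^4q\ln(bq),\tag{1}$$

where $\lambda$ is a sufficiently large absolute constant. We set

$$d=6(b+1),\quad g=2d^2+1,\quad T=g+d,\quad \varepsilon=\frac1{12d},\quad\eta=\frac1{24d},\quad \beta=\frac1{4qg^2},\quad n_0=2g\,\beta^{-qd}.$$

The important point is that $g=O(b^2)$ does not depend on $q$. Since $(T/\eta)\ln(7n_0)=O(b^4q\ln(bq))$, condition (1) gives

$$(7n_0)^T\le n^{\eta/2}\le n^{1/500}.\tag{2}$$

In particular $b$, $g$, $q^g$ and $2(2n_0)^g$ are at most $n^{1/500}$. Condition (1) also makes $n$ larger than any absolute constant that we need.

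We begin with a statement about set functions that behave like the rank function of a matroid. For such a function we write $f(X\mid Y)=f(Y\cup X)-f(Y)$. The proof resembles the ladder arguments used for stable graphs [10].

**Property 3.** *Let $|V|\ge n_0$. For $r\in\mathbb Z_q$, let $f_r$ be a real function on the subsets of $V$ of size at most $T$, with $f_r(\emptyset)=0$. Suppose that all disjoint $X,Y,Z$ of total size at most $T$ satisfy*

$$f_r(Y)<b+1,\qquad f_r(Z\mid Y)\ge-\eta,\qquad f_r(X\mid Y\cup Z)\le f_r(X\mid Y)+\eta.\tag{3}$$

*Then some $J\subseteq V$ of size $g$ satisfies $f_r(u\mid J\setminus\{u\})\le\frac12$ for all $r$ and all $u\in J$.*

*Proof.* For $Y\subseteq V$, let $\mathrm{sp}_r(Y)$ be the set of $w\in V\setminus Y$ with $f_r(w\mid Y)\le\varepsilon$. A *step for $r$* is possible if there are $Y\subseteq V$ and $u\in V\setminus Y$ with

$$|Y|<g-1,\qquad f_r(u\mid Y)>\tfrac13,\qquad|\mathrm{sp}_r(Y)|\ge\beta|V|.$$

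The step replaces $V$ by $\mathrm{sp}_r(Y)$. We make steps as long as possible.

We claim that fewer than $d$ steps are made for each $r$. Otherwise let $(Y_i,u_i)$, for $1\le i\le d$, be the first $d$ of them. Write $f=f_r$ and $Z_i=\{u_{i+1},\dots,u_d\}$. The set $Z_i$ is disjoint from $Y_i\cup\{u_i\}$, and each $w\in Z_i$ has $f(w\mid Y_i)\le\varepsilon$. Adding these elements one at a time, (3) gives $f(Z_i\mid Y_i)\le d(\varepsilon+\eta)$. Using (3) twice more,

$$f(u_i\mid Z_i)\ \ge\ f(u_i\mid Y_i\cup Z_i)-\eta\ \ge\ f(u_i\mid Y_i)-f(Z_i\mid Y_i)-2\eta\ >\ \tfrac13-\tfrac1{12}-(d+2)\eta\ \ge\ \tfrac16 .$$

Summing over $i$ gives $f(\{u_1,\dots,u_d\})>d/6=b+1$, a contradiction. The process therefore stops with $|V|\ge\beta^{qd}n_0=2g$.

Draw a random sequence $J$ of $g$ distinct elements of this final $V$. Fix $r$ and a position in the sequence. Let $u$ be the element at this position, let $w_1,\dots,w_{g-1}$ be the others, and let $Y_k=\{w_1,\dots,w_k\}$. For $0\le k<g-1$, consider the event

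$$f_r(u\mid Y_k)>\tfrac13\quad\text{and}\quad f_r(w_{k+1}\mid Y_k)\le\varepsilon .$$

No step is possible, so the first inequality forces $|\mathrm{sp}_r(Y_k)|<\beta|V|$. The event thus has probability at most $2\beta$. There are fewer than $qg^2$ such events, so some $J$ avoids them all.

For this $J$ and any $r$ and $u$, we have $f_r(Y_{g-1})<b+1=(g-1)\varepsilon$. Hence some $k$ has $f_r(w_{k+1}\mid Y_k)\le\varepsilon$, and for this $k$ we have $f_r(u\mid Y_k)\le\frac13$. By (3), $f_r(u\mid J\setminus\{u\})\le\frac13+\eta\le\frac12$. □

Let $P^r_t$ be the distribution of the sum of $t$ independent uniform entries of column $r$.

**Definition 2.** A set $J$ of $g$ rows is **flexible** if, for every column $r$ and every $j\in J$,

$$P^r_{g-1}\big(x_r(J)-x_{j,r}\big)\le n^{1/2}\,P^r_g\big(x_r(J)\big).$$

Informally, no column sum of a flexible set comes close to identifying one of its rows. The next proof uses a pointwise form of the Kaimanovich–Vershik entropy inequality [11].

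**Property 4.** *In expected time polynomial in $n$ and $|H|$, one can build a list $\mathcal L$ of sets of $g$ rows, with repetitions allowed, whose uniform member $J$ satisfies*

- *(a) $\Pr_{\mathcal L}(j\in J)\le5g/n$ for all $j$;*
- *(b) $\Pr_{\mathcal L}(j,j'\in J)\le n^{-3/2}$ for all $j\ne j'$;*
- *(c) $\Pr_{\mathcal L}(j\in J,\ x_r(J)=v)\le n^{-1/3}\big(P^r_g(v)+1/|H|\big)$ for all $j$, $r$ and $v\in H$.*

*Proof.* Sample $2n_0$ rows independently and uniformly. For a set $Y$ of positions in the sample, let $x_r(Y)$ be the sum of their entries in column $r$, and put

$$f_r(Y)=-\log_nP^r_{|Y|}(x_r(Y)).$$

We show that, for fixed $r,X,Y,Z$, each inequality in (3) fails with probability at most $n^{-\eta}$. Write $P_Y$ for $P^r_{|Y|}$, write $P_{YZ}$ for $P^r_{|Y|+|Z|}$, and so on. Let $x,y,z$ be the independent sums over $X,Y,Z$.

The event $P_Y(y)\le n^{-\eta}/|H|$ has probability at most $n^{-\eta}$, which handles the first inequality. The other two follow from Markov's inequality and the bounds

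$$\mathbb E\,\frac{P_{YZ}(y+z)}{P_Y(y)}\le1,\qquad \mathbb E\,\frac{P_{XY}(x+y)\,P_{YZ}(y+z)}{P_Y(y)\,P_{XYZ}(x+y+z)}\le1 .$$

The first bound is seen by conditioning on $z$. For the second, put $w=x+y+z$. The expectation is at most

$$\sum_{w:\,P_{XYZ}(w)>0}\frac{\big(\sum_zP_Z(z)P_{XY}(w-z)\big)\big(\sum_xP_X(x)P_{YZ}(w-x)\big)}{P_{XYZ}(w)}=\sum_wP_{XYZ}(w)=1 .$$

There are at most $(7n_0)^T$ triples $(X,Y,Z)$. By (2), with probability at least $\frac12$ the sampled rows are distinct and (3) holds for all $r,X,Y,Z$. In that case Property 3 shows that any $n_0$ of the sampled rows contain a flexible set.

We now define a random flexible set. Draw a sample and greedily extract disjoint flexible sets from it by exhaustive search, which takes polynomial time by (2). If the sampled rows are distinct and at least $n_0/g$ sets are found, return one of these sets uniformly at random. Otherwise start again. Each trial succeeds with probability at least $\frac12$, so the result $J$ satisfies

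$$\Pr(j\in J)\le2\cdot\frac{2n_0}n\cdot\frac g{n_0}=\frac{4g}n,\qquad \Pr(j,j'\in J)\le2\Big(\frac{2n_0}n\Big)^2,\qquad \Pr(J=J_0)\le2\Big(\frac{2n_0}n\Big)^g$$

for every set $J_0$.

Fix $j$, $r$ and $v$. If some flexible set contains $j$ and has sum $v$ in column $r$, then the number of such sets is at most

$$n^{g-1}P^r_{g-1}(v-x_{j,r})\le n^{g-1/2}P^r_g(v).$$

Hence $\Pr(j\in J,\ x_r(J)=v)\le2(2n_0)^gn^{-1/2}P^r_g(v)\le n^{-1/3}P_g^r(v)$.

Finally, let $\mathcal L$ consist of $(n|H|)^{10}$ independent copies of $J$. By Hoeffding's inequality, with probability at least $\frac12$, each frequency in (a)–(c) exceeds the corresponding probability by at most $(n|H|)^{-4}$. Then (a)–(c) hold, and this can be checked. □

The next proof uses two standard tools.

- *Bounded differences* [12]. If changing the $j$-th of some independent variables changes a function by at most $\delta_j$, then a deviation $t$ from the mean in a given direction has probability at most $\exp(-2t^2/\sum\delta_j^2)$.
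- *The constructive local lemma* [13]. Let some bad events be determined by independent variables. Suppose that for each bad event, the bad events sharing a variable with it, itself included, have total probability at most $\frac18$. Then resampling finds an outcome that avoids them all, after an expected number of steps linear in their total probability. This is the theorem of [13] with weights $2\Pr(E)$.

**Property 5.** *Assume (1), and suppose that every row of the table has the same sum $\sigma$. Let $\rho_1,\dots,\rho_n$ be independent and uniform in $\mathbb Z_q$. A randomized algorithm, which always stops in time polynomial in $n$ and $|H|$, finds with probability at least $\frac12$ at least $n/(2000\,qg^2)$ disjoint sets $U\subseteq[n]$ such that*

$$\sum_{j\in U}x_{j,\rho_j}=g\sigma .$$

*Proof.* Build $\mathcal L$ without looking at $\rho$. Call $v$ *common in column $r$* if

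$$\Pr\nolimits_{\mathcal L}(x_r(J)=v)\ge n^{-1/6}\big(P^r_g(v)+1/|H|\big).$$

Then $x_r(J)$ fails to be common with probability at most $2n^{-1/6}$. By (c), a common $v$ satisfies

$$\Pr\nolimits_{\mathcal L}(j\in J\mid x_r(J)=v)\le n^{-1/6}\quad\text{for all }j.\tag{4}$$

*Step 1: the effect of $\rho$.* Call $J$ *available in column $r$* if $\rho_j=r$ for all $j\in J$. We claim that, with probability $1-o(1)$ over $\rho$, for all $r$, all common $v$ and all $j$,

$$\Pr\nolimits_{\mathcal L}(J\text{ available in }r\mid x_r(J)=v)\ge\tfrac12q^{-g},\tag{5}$$

$$\Pr\nolimits_{\mathcal L}(j\in J,\ J\text{ available in }r)\le10g\,q^{1-g}/n.\tag{6}$$

The left side of (5) has mean $q^{-g}$. Its differences satisfy $\sum\delta_j\le g$ and, by (4), $\delta_j\le n^{-1/6}$. So (5) fails with probability at most $\exp(-q^{-2g}n^{1/6}/(2g))$.

The left side of (6) is at most $\Pr_{\mathcal L}(j\in J\text{ and }\rho_{j'}=r\text{ for all }j'\in J\setminus\{j\})$. By (a) and (b), this quantity has mean at most $5gq^{1-g}/n$, and its differences satisfy $\sum\delta_{j'}\le5g^2/n$ and $\delta_{j'}\le n^{-3/2}$. So (6) fails with probability at most $\exp(-10q^{2-2g}n^{1/2})$.

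Both bounds are below $\exp(-n^{1/7})$, and there are at most $2qn^b$ conditions. This proves the claim. Fix such a $\rho$.

*Step 2: targets.* Draw $k=\lfloor n/(640\,qg^2)\rfloor$ independent members $J_1,\dots,J_k$ of $\mathcal L$. Discard $J_i$ if one of its column sums is not common. With probability $1-o(1)$, at least $n/(2000\,qg^2)$ remain.

For each remaining $i$ and each $r$, let $R_{i,r}$ be an independent uniform choice among the members of $\mathcal L$ that are available in column $r$ and have sum $x_r(J_i)$ in that column. Given $J_i$, let $p_{i,r,j}$ be the probability that $j\in R_{i,r}$. Put $p_{i,r,j}=0$ if $J_i$ is discarded.

By (4) and (5), $p_{i,r,j}\le2q^gn^{-1/6}\le n^{-1/7}$. By (5) and (6), its expectation over $J_i$ is at most

$$2q^g\cdot10g\,q^{1-g}/n=20gq/n .$$

Thus $\sum_ip_{i,r,j}$ is a sum of independent variables in $[0,n^{-1/7}]$ with mean at most $1/(32g)$. By the Chernoff bound, it exceeds $1/(16g)$ with probability at most $\exp(-n^{1/7}/(96g))$. So, with probability $1-o(1)$,

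$$\sum_ip_{i,r,j}\le\frac1{16g}\quad\text{for all }r,j.\tag{7}$$

*Step 3: disjoint representations.* Fix the $J_i$ so that (7) holds. The bad events are $j\in R_{i,r}\cap R_{i',r}$ for $i\ne i'$. Those involving a given variable $R_{i,r}$ have total probability at most $\sum_jp_{i,r,j}/(16g)=\frac1{16}$. Each bad event involves two variables, so the local lemma applies. It makes the sets $R_{i,r}$ disjoint within each column. Sets from different columns are disjoint by availability.

The sets $U_i=\bigcup_rR_{i,r}$ are therefore disjoint, and

$$\sum_{j\in U_i}x_{j,\rho_j}=\sum_rx_r(R_{i,r})=\sum_rx_r(J_i)=g\sigma .$$

To bound the running time on every input, we stop the construction of $\mathcal L$ and the resampling after 100 times their expected time bounds. The success probability remains above $\frac12$. □

## 3 Approximation algorithms

### 3.1 A random partition handles very large groups

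Condition (1) will fail when $|G|$ is far from polynomial in $K$. In that range a simple algorithm $\mathcal B_0$ is enough. It gives each index one of $k$ colors uniformly at random, and looks for a zero-sum subset in each color class by dynamic programming. Its analysis adapts Alon's linear algebra bound for subsets of $\mathbb F_p^m$ with no nonzero difference in $\{0,1\}^m$ (see [14]).

**Property 6.** *Suppose that there are $m$ blocks of congestion at most $\Delta$, where $\Delta\ge2$. Then a given color class contains no zero-sum subset with probability at most $|G|\,e^{-m/(k\Delta)}$.*

*Proof.* Let $p=k\Delta$, and let $A_{ij}$ be the multiplicity of index $i$ in block $j$. Choose independent uniform offsets $\theta_i\in\{0,\dots,p-1\}$. For $y\in\mathbb Z^m$, define

$$z_i(y)=\Big\lfloor\frac{\theta_i+(Ay)_i}p\Big\rfloor,\qquad\varphi(y)=\sum_iz_i(y)\,a_i,\qquad R(y)=\{i:(\theta_i+(Ay)_i)\bmod p\ge p-\Delta\}.$$

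Adding $p$ to $y_j$ adds the $j$-th column of $A$ to $z(y)$. So $\varphi$ and $R$ depend only on $y$ modulo $p$. For fixed $y$, the set $R(y)$ is distributed as a color class. For $u\in\{0,1\}^m$, the vector $z(y+u)-z(y)$ is the indicator of a subset of $R(y)$, and this subset has sum $\varphi(y+u)-\varphi(y)$.

Fix $\theta$ and $v\in G$. Let $X$ be the set of $y\in\mathbb Z_p^m$ such that $\varphi(y)=v$ and $R(y)$ contains no zero-sum subset. Draw an arc from $y$ to $y+u$ when both lie in $X$ and $u\in\{0,1\}^m\setminus\{0\}$. Along any lift of an arc to $\mathbb Z^m$, the vector $z$ is unchanged. A directed cycle would lift to a path from some $y$ to $y+pw$ with $w\ge0$ and $w\ne0$, along which $z$ changes by $Aw\ne0$. So the digraph is acyclic.

Let $\Pi$ be the cyclic shift matrix of order $p$. The matrix $(I-\Pi)^{\otimes m}$ has rank $(p-1)^m$ and unit diagonal. Its entry $(y,y')$ vanishes unless $y'-y\in\{0,1\}^m$. In a topological order, its principal submatrix on $X$ is triangular, so $|X|\le(p-1)^m$.

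Summing over $v$ and averaging over $\theta$ bounds the probability by $|G|(1-1/p)^m$. □

Apply this to the family of Property 2, with $k=\lfloor K/(12\ln(4|G|))\rfloor$. Each class succeeds with probability at least $\frac34$, so $\mathcal B_0$ efficiently finds $\Omega(K/\ln|G|)$ disjoint zero-sum subsets. If $k=0$, a single subset suffices.

### 3.2 Dividing the congestion

The main algorithm is built from the following step. It divides both the congestion and the number of blocks by $q$, and loses a further factor that does not depend on $q$.

**Property 7.** *Let $n$, $b$ and $q$ satisfy the second inequality of (1), and let $|G|\le n^{b-1}$. Suppose that we are given $m\ge\Delta n^3$ blocks with congestion at most $\Delta$. In expected time polynomial in their total size and in $|G|$, one can find at least $m/(32000\,qg^2)$ blocks with congestion at most $\lceil\Delta/q\rceil$.*

*Proof.* Let $S_1,\dots,S_m$ be the blocks. For each index $i$, number its occurrences $0,1,2,\dots$ and choose an independent uniform $\theta_i\in\mathbb Z_q$. Occurrence number $e$ receives the label $\theta_i+e\in\mathbb Z_q$. The occurrences in $S_j$ with label $t$ form *part $t$* of $S_j$. Each index has at most $\lceil\Delta/q\rceil$ occurrences with label 0, and we will use only these.

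Mark one occurrence in each block, and let $H=G\times\mathbb Z_{g+1}$, so that $|H|\le n^b$. The *value* of a part is the pair in $H$ formed by its sum and its number of marked occurrences. Let $Z_j\in H^q$ list the values of the parts of $S_j$. Its entries sum to $\sigma=(0,1)$. Its distribution is invariant under cyclic shifts, since adding 1 to every $\theta_i$ shifts all labels.

Split the blocks at random into $\lfloor m/n\rfloor$ groups of size $n$, dropping the remainder. We show that the vectors $Z_j$ of a group are almost independent, by an argument in the spirit of Shearer's lemma [15].

Write $I$ for mutual information. For a random variable $Z$ and a fixed set $Y$ of indices, the chain rule and the independence of the $\theta_i$ give

$$I(Z;\theta_Y)\le\sum_{i\in Y}I(Z;\theta_i\mid\theta_1,\dots,\theta_{i-1}).\tag{8}$$

The sum of these terms over all $i$ is $I(Z;\theta)$. For $Z=Z_j$, this is at most $q\ln|H|$.

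Let $j_1,\dots,j_n$ be the members of a group, and let $Y_t$ be the set of indices occurring in $S_{j_1},\dots,S_{j_{t-1}}$. For a fixed group, the relative entropy of $(Z_{j_1},\dots,Z_{j_n})$ with respect to the product of its marginals is

$$\sum_tI(Z_{j_t};Z_{j_1},\dots,Z_{j_{t-1}})\le\sum_tI(Z_{j_t};\theta_{Y_t}).$$

Given $j_t$, each index belongs to $Y_t$ with probability at most $n\Delta/m$. By (8), the average relative entropy over the choice of the group is at most

$$\frac{n^2\Delta}m\,q\ln|H|\le\frac{qb\ln n}n\le\frac18 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance to the product distribution is at most $\frac14$.

In each group, choose independent uniform $\rho_j\in\mathbb Z_q$ and form the table $x_{j,r}=Z_j(r-\rho_j)$. Then $x_{j,\rho_j}$ is the value of part 0 of $S_j$. Run the algorithm of Property 5 on $(x,\rho)$.

If the $Z_j$ were independent, their shift invariance would make $\rho$ independent of the table, and the algorithm would succeed with probability at least $\frac12$. It therefore succeeds with probability at least $\frac14$. Consequently, with probability at least $\frac17$, it succeeds in at least one eighth of the groups.

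For each set $U$ that it returns, output the union of the parts 0 of the blocks $S_j$ with $j\in U$. This union has value $g\sigma=(0,g)$. It therefore sums to 0, and it is nonempty because it contains a marked occurrence. No part is used twice, so the congestion is at most $\lceil\Delta/q\rceil$. The number of blocks obtained is at least

$$\frac18\Big\lfloor\frac mn\Big\rfloor\frac n{2000\,qg^2}\ge\frac m{32000\,qg^2}.\qquad\square$$

### 3.3 Constant-factor approximation algorithm

Suppose that $K\ge2$, and put $\kappa=1+\ln|G|/\ln K$. Let $K_0$ be a large absolute constant. The algorithm $\mathcal B_1$ has four steps.

1. Compute $K$ and the family of Property 2, with congestion at most $q^2$.
2. If $K<K_0$, return one zero-sum subset.
3. Otherwise, if $\kappa>(\ln K)^{1/10}$, run $\mathcal B_0$.
4. Otherwise apply Property 7 twice, with this $q$, with $n=\lfloor K^{1/4}\rfloor$ and with $b=\lceil5\kappa\rceil$.

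**Theorem 2.** *For every sequence in a finite abelian group $G$ with $K\ge2$, the algorithm $\mathcal B_1$ finds $\Omega(K/\kappa^{11})$ disjoint zero-sum subsets in expected time polynomial in $\ell$ and $|G|$. If $\kappa\le(\ln K)^{1/10}$, it finds $\Omega(K/\kappa^8)$. The constants are absolute.*

*Proof.* The claim is clear in step 2. In step 3 we have $\ln|G|\le\kappa\ln K\le\kappa^{11}$, and Section 3.1 applies.

Consider step 4. We have $|G|=K^{\kappa-1}\le n^{b-1}$ and $q=O(\sqrt{\kappa\ln K})$. Hence

$$b^4q\ln(bq)=O\big((\ln K)^{19/20}\ln\ln K\big),$$

and the second inequality of (1) holds when $K_0$ is large enough.

The first application starts from at least $Kq^2/12\ge q^2n^3$ blocks with congestion at most $q^2$. It returns at least $Kq/(384000\,g^2)$ blocks with congestion at most $q$. Since $g=O(\kappa^2)=O(\ln K)$, this number is at least $qn^3$, so the second application is valid. It returns $\Omega(K/g^4)=\Omega(K/\kappa^8)$ blocks with congestion 1. □

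We now return to bin packing. Recall that $Q$ is the common capacity for identical bins, and one more than the total capacity otherwise.

**Theorem 3.** *A randomized algorithm, with expected time polynomial in $N$, $M$ and $Q$, finds for every instance with $B^*\ge2$ a packing of saving*

$$\Omega\Big(B^*\Big/\big(1+\tfrac{\ln Q}{\ln B^*}\big)^{11}\Big).$$

*For each fixed $c\ge1$, it runs in expected polynomial time on the following classes of instances and has the following guarantees.*

1. *If $Q\le(B^*)^c$, it approximates the saving within $O(c^{11})$. The factor is $O(c^8)$ once $B^*$ is large enough in terms of $c$.*
2. *If $Q\le M^c$, its number of fragments exceeds the optimum by at most $(1-\gamma)M$, where $\gamma=\Omega(c^{-11})$. In particular, it makes at most $(1-\gamma)M$ cuts whenever a packing without cuts exists.*

*Proof.* Run $\mathcal B_1$ on the sequence of Section 2.1 and apply Property 1. If $K<2$, use sequential filling, which is then optimal. Since $K\ge B^*$, we have $\kappa\le1+\ln Q/\ln B^*$. Theorem 2 gives the general bound and the first item.

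For the second item, let $B\ge1$ be the saving obtained, so that the excess is $B^*-B$. If $M\le4$ or $B^*\le M/2$, this is at most $\frac34M$. Otherwise $B^*\ge\sqrt M$, so $Q\le(B^*)^{2c}$. The first item then gives $B=\Omega(M/c^{11})$, and $B^*-B\le M-B$. □

## 4 Conclusion

For instances with $Q\le(B^*)^c$, the saving can be approximated within a constant in randomized polynomial time, with no restriction on the size of the blocks. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best constant is polynomial in $c$: it is at least $c^{1/2-o(1)}$ by Theorem 1 and at most $O(c^{11})$ by Theorem 3. Theorem 2 also bounds the integrality gap of packing zero-sum subsets, in any finite abelian group, by a polynomial in $1+\log|G|/\log K$.

Three questions remain. What is the right exponent of $c$? We did not optimize ours, and we know of no obstacle to a linear bound. Can the algorithm be made deterministic? Finally, our constants are very large: does a simple rule, suitable for column generation, give a guarantee of the same kind?
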